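# Insensitizing controls with respect to the constitutive laws of a volume-surface reaction-diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Insensitizing controls for quasilinear parabolic equations with dynamic boundary conditions protect a local energy against errors in the initial state. We ask whether they can also protect it against errors in the diffusion and reaction laws. We take a zero nominal initial state and a small source that decays exponentially as $t\to0$, and we assume that the control region meets both the bulk observation set and its exterior. In any dimension, we construct one $L^p$ control that cancels the first variation of the energy under all regular perturbations of the initial state and of the two bulk laws that keep zero an equilibrium. If the control also acts on an open piece of the boundary, the two surface laws are covered as well. Counterexamples show that neither the condition on the exterior nor the action on the boundary can be dropped in general. The proof prescribes the distribution of the values of the state, by monotone rearrangement in time and a fixed point argument.

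**Keywords:** quasilinear parabolic equations, dynamic boundary conditions, insensitizing controls, uncertain nonlinearities, monotone rearrangement.

**MSC 2020:** 35K59, 35K57, 93B05, 93B35, 93C20.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with smooth boundary $\Gamma$ and outer normal $\nu$. Let $T>0$, and write $D_T=D\times(0,T)$. We study the volume-surface system

$$
\begin{cases}
\psi_t-\nabla\cdot(\sigma(\psi)\nabla\psi)+a(\psi)=f+v&\text{in }\Omega_T,\\
\psi_t-\nabla_\Gamma\cdot(\delta(\psi)\nabla_\Gamma\psi)+\sigma(\psi)\partial_\nu\psi+b(\psi)=f_\Gamma+v_\Gamma&\text{on }\Gamma_T,\\
\psi(\cdot,0)=0&\text{in }\overline\Omega .
\end{cases}\tag{1.1}
$$

The surface unknown is the trace of the bulk unknown, and both are denoted by $\psi$. The source $F=(f,f_\Gamma)$ is given. The control $V=(v,v_\Gamma)$ vanishes outside $\omega_T$, where $\omega$ is a relatively open subset of $\overline\Omega$. In particular, $v_\Gamma=0$ when $\omega\subset\Omega$. The observed quantity is

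$$
\mathcal J(\psi)=\frac\theta2\int_{\mathcal O_T}\psi^2+\frac{\theta_\Gamma}2\int_{\Sigma_T}\psi^2,
$$

where $\theta>0$, $\theta_\Gamma\ge0$, and $\mathcal O\subset\Omega$, $\Sigma\subset\Gamma$ are open.

Boutaayamou, Et-tahri and Maniar [4] constructed controls that make $\mathcal J$ insensitive to the initial state. These controls depend on the four laws $\sigma,a,\delta,b$, which in practice are fitted to measurements and are uncertain too. Can one control make $\mathcal J$ insensitive to the laws themselves?

A *perturbation* is a tuple $\pi=(\hat\psi_0,\hat\sigma,\hat a,\hat\delta,\hat b)$ with

$$
\hat\psi_0\in C^2(\overline\Omega),\qquad\hat\sigma,\hat\delta\in C^2(\mathbb R),\qquad\hat a,\hat b\in C^1(\mathbb R),\qquad\hat a(0)=\hat b(0)=0 .
$$

It is a *bulk perturbation* if $\hat\delta=\hat b=0$. Suppose that (1.1) has a strong solution $\psi$. For small $\tau$, let $\psi^\tau$ be the nearby solution with the same $F$ and $V$, initial state $\tau\hat\psi_0$, and laws $\sigma+\tau\hat\sigma$, $a+\tau\hat a$, $\delta+\tau\hat\delta$, $b+\tau\hat b$ (see Appendix A).

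**Definition 1.1.** The control $V$ *insensitizes $\mathcal J$ against $\pi$* if (1.1) has a solution in the space $X$ of Section 2 and
$$
\mathcal J'(\pi):=\frac{d}{d\tau}\mathcal J(\psi^\tau)\Big|_{\tau=0}=0 .
$$

We consider small sources that decay exponentially at $t=0$. We prove that one control insensitizes $\mathcal J$ against all bulk perturbations, provided $\omega$ meets both $\mathcal O$ and $\Omega\setminus\overline{\mathcal O}$. If $\omega$ also meets $\Gamma$, one control handles all perturbations. We then show by examples that the last two geometric requirements cannot be omitted.

**Related literature.** The problem goes back to Lions [13]. For perturbations of the initial state, see [2, 3, 19] for semilinear equations, [10, 15] for quasilinear equations, and [18, 20] for dynamic boundary conditions. The result of [4] concerns (1.1) with $d\le3$ and $\omega\Subset\Omega$. In these works, exact insensitization amounts to null controllability of a cascade system.

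The closest results for uncertainty in the model concern variations of the domain [7, 14]. There the sensitivity is quadratic in the control. Ervedoza, Lissy and Privat [7] cancel it exactly on finite-dimensional families of variations for the linear heat equation. They cancel it on all variations when the control region contains the observation set or its connected boundary. Their preprint [8] treats the sensitivity of the final state of a linear system to a parameter, such as a diffusion coefficient. We know of no earlier result on exact insensitization against all perturbations of a nonlinear law.

Here the unknown functions are evaluated at the state. This produces one constraint for each level of $\psi$, and these constraints are not even polynomial in the control. We satisfy them by making the state run through the same levels inside $\omega$, for prescribed lengths of time, at places where the adjoint state gives the opposite contribution.

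Several tools are borrowed. The linear part uses fictitious controls [9], regularization by cut-off functions [3], and the source term method [16]. Lemma 5.2 is a Wentzell analogue of part of [7, Proposition 1.8]. The use of an auxiliary trajectory recalls Coron's return method [5]. Lemma 6.1 is a Lipschitz relative of the purification theorem of Dvoretzky, Wald and Wolfowitz [6].

**Structure of the paper.** Section 2 fixes the notation and assumptions. Section 3 states the results and reduces the problem to conditions on an adjoint state. Section 4 deals with well-posedness, and Section 5 with the linear adjoint equation. The control is constructed in Section 6 and the counterexamples in Section 7. Section 8 contains final comments, and Appendix A proves the reduction.

## 2. Preliminaries, notation and assumptions

### 2.1. Preliminaries

Fix $p\in(d+2,\infty)$, put $Q=\overline\Omega\times[0,T]$, and let
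$$
X=\{\psi\in W^{2,1}_p(\Omega_T):\ \psi|_{\Gamma_T}\in W^{2,1}_p(\Gamma_T)\},\qquad Y=L^p(\Omega_T)\times L^p(\Gamma_T).
$$
The map $\psi\mapsto(\psi,\nabla\psi)$ is compact from $X$ to $C(Q)^{1+d}$. The subspaces of functions vanishing at $t=0$ and at $t=T$ are denoted by $X^0$ and $X^T$.

We write $\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$, with scalar product $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ for the time integral of this product. Functions on $\overline\Omega$ are identified with the pairs formed with their traces. Let $\mathbb H^s$ be the space of functions in $H^s(\Omega)$ with trace in $H^s(\Gamma)$, and let $\mathfrak E(I)=H^1(I;\mathbb L^2)\cap L^2(I;\mathbb H^2)$.

For $M>0$, the Banach spaces $X_M\subset X$, $Y_M\subset Y$ and $\mathcal C_M\subset C(Q)$ are defined by the norms
$$
[k]_M=\sup_{t}e^{M/t}\|k\|_{X(0,t)},\qquad[G]_M=\sup_te^{M/t}\|G\|_{Y(0,t)},\qquad|\varphi|_M=\sup_Qe^{M/t}|\varphi| .
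$$
Here $X(0,t)$ and $Y(0,t)$ are the spaces on the time interval $(0,t)$.

### 2.2. Notation

Let $\Lambda(\psi)$ be the pair of left-hand sides of the two equations in (1.1), and let $L=\Lambda'(0)$. Set $B\psi=(\theta\psi\mathbf 1_{\mathcal O},\theta_\Gamma\psi\mathbf 1_\Sigma)$. For $\psi\in C(Q)$, set
$$
L^*_\psi h=\big(-h_t-\sigma(\psi)\Delta h+a'(\psi)h,\ \ -h_t-\delta(\psi)\Delta_\Gamma h+\sigma(\psi)\partial_\nu h+b'(\psi)h\big),\qquad L^*=L^*_0 .
$$
We also use the vector-valued expressions
$$
Wh=(h,\Delta h)\ \text{ in }\Omega_T,\qquad W_\Gamma h=(h,\Delta_\Gamma h)\ \text{ on }\Gamma_T .
$$
If $d=1$, the tangential operators vanish and we put $W_\Gamma h=h$ instead. The $L^1$ norms and total variations of vector-valued objects are computed with the $\ell^1$ norm of $\mathbb R^m$.

### 2.3. Assumptions

- **(A1)** $\Omega\subset\mathbb R^d$, $d\geq 1$, is bounded, connected and of class $C^\infty$.
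- **(A2)** $\sigma,\delta\in C^3(\mathbb R)$ are bounded below by a positive constant, and $a,b\in C^2(\mathbb R)$ satisfy $a(0)=b(0)=0$.
- **(A3)** $\omega\cap\mathcal O\ne\varnothing$.
- **(A4)** $\omega\cap(\Omega\setminus\overline{\mathcal O})\ne\varnothing$.

Assumptions (A1) and (A2) hold throughout. No regularity of $\mathcal O$ or $\Sigma$ is needed.

## 3. Main results

**Theorem 3.1.** *Assume (A1)–(A4). There are $M_0,\varepsilon_0,C>0$ such that, whenever $\|e^{M_0/t}F\|_Y\le\varepsilon_0$, there is a control $V\in Y$, supported in $\omega\times[0,T]$, with the following properties.*

1. *$V$ insensitizes $\mathcal J$ against all bulk perturbations.*
2. *If $\omega\cap\Gamma\ne\varnothing$, then $V$ insensitizes $\mathcal J$ against all perturbations.*
3. *$\|V\|_Y+\|\psi\|_X\le C\|e^{M_0/t}F\|_Y$, and outside $\omega$ the state $\psi$ coincides with the uncontrolled solution.*

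The next theorem gives obstructions that already occur for linear nominal equations. They hold for controls of any size.

**Theorem 3.2.** *Let $\sigma=\delta=1$.*

1. *Let $a(r)=b(r)=r$, $\theta=1$, $\theta_\Gamma=0$, and let $\omega\Subset\Omega'\Subset\Omega''\Subset\Omega$ be open sets. There is $c>0$ such that the following holds if $\Omega''\subset\mathcal O$ and $|\Omega\setminus\mathcal O|\le c$. If $F=(f,0)\in Y$ is nonzero and $f$ vanishes outside $(\Omega'\setminus\omega)_T$, then no control insensitizes $\mathcal J$ against the single perturbation $\hat a(r)=r$.*
2. *Let $\Omega$ be the unit ball, $a=b=0$, $\Sigma=\Gamma$, $\theta_\Gamma>0$, and $\omega,\mathcal O\Subset\Omega$. For every integer $n_0$ there is a source $F$ of class $C^{n_0}$, vanishing near $t=0$, with the following property. For no nonzero multiple of $F$ does a control insensitize $\mathcal J$ against all $\hat b\in C_c^\infty(\mathbb R\setminus\{0\})$.*

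In both statements, the components of $\pi$ that are not mentioned are zero.

**Reduction of the problem.** The *adjoint state* of a solution $\psi\in X$ is the function $h\in X^T$ satisfying $L^*_\psi h=B\psi$.

**Lemma 3.3.** *Let $\psi\in X$ solve (1.1), and let $h$ be its adjoint state. Then*
$$
\mathcal J'(\pi)=(h(0),\hat\psi_0)-\int_{\Omega_T}\big(\hat\sigma(\psi)\nabla\psi\cdot\nabla h+\hat a(\psi)h\big)-\int_{\Gamma_T}\big(\hat\delta(\psi)\nabla_\Gamma\psi\cdot\nabla_\Gamma h+\hat b(\psi)h\big).\tag{3.1}
$$
*Consequently, $V$ insensitizes $\mathcal J$ against all bulk perturbations if $h(0)=0$ and*
$$
\int_{\Omega_T}\Phi(\psi)\,Wh-\int_{\Gamma_T}\Phi(\psi)\,(0,\partial_\nu h)=0\tag{3.2}
$$
*for every $\Phi\in C(\mathbb R)$ with $\Phi(0)=0$. It does so against all perturbations if, for the same functions $\Phi$, we also have*
$$
\int_{\Gamma_T}\Phi(\psi)\,W_\Gamma h=0 .\tag{3.3}
$$

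**Comments.** The condition $h(0)=0$ is the one obtained in [4]. Conditions (3.2) and (3.3) are the new part. They say that the images of two vector measures under $\psi$ are concentrated at the level $0$.

Compared with [4], Theorem 3.1 has no restriction on the dimension and requires no derivative of $F$. On the other hand, it assumes (A4) and a smooth boundary, and its controls are only in $L^p$. If the nominal equation is linear, (3.2) and (3.3) are invariant under scaling, so the smallness of $F$ is unnecessary.

**Remark 3.4 (the heat capacity cannot be added).** Let $V$ insensitize $\mathcal J$ against all perturbations. Take $\hat\psi_0=0$, $\hat\sigma=(r\sigma)'$, $\hat\delta=(r\delta)'$, $\hat a=ra'$ and $\hat b=rb'$. Then (3.1) and the duality identity (4.1) below give
$$
2\mathcal J(\psi)=\langle B\psi,\psi\rangle=\langle\Lambda'(\psi)\psi,h\rangle=\langle\psi_t,h\rangle-\mathcal J'(\pi)=\langle\psi_t,h\rangle .
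$$
Now replace $\psi_t$ by $(1+\tau)\psi_t$ in both equations. As in Appendix A, the derivative of $\mathcal J$ is $-\langle\psi_t,h\rangle=-2\mathcal J(\psi)$. So this further perturbation cannot be insensitized together with the others unless $\mathcal J(\psi)=0$.

## 4. Well-posedness results

### 4.1. Linear systems

The map $\Lambda:X\to Y$ is $C^1$, and
$$
\Lambda'(\psi)z=\big(z_t-\Delta(\sigma(\psi)z)+a'(\psi)z,\ \ z_t-\Delta_\Gamma(\delta(\psi)z)+\partial_\nu(\sigma(\psi)z)+b'(\psi)z\big).
$$
For $\psi,z,h\in X$, Green's formula gives
$$
\langle L^*_\psi h,z\rangle=\langle\Lambda'(\psi)z,h\rangle+(h(0),z(0))-(h(T),z(T)).\tag{4.1}
$$

**Proposition 4.1.** *For $\psi\in X$, the operators $\Lambda'(\psi):X^0\to Y$ and $L^*_\psi:X^T\to Y$ are isomorphisms.*

*Proof.* The operator $z\mapsto(z_t-\sigma(\psi)\Delta z,\ z_t-\delta(\psi)\Delta_\Gamma z)$ is an isomorphism from $X^0$ to $Y$. Indeed, by the classical $L^p$ theory [12, Ch. IV, §9], we can first solve the equation on the closed manifold $\Gamma$ and then the Dirichlet problem in $\Omega$.

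The remaining terms of $\Lambda'(\psi)$ involve only $z$, $\nabla z$ and their traces, with coefficients in $L^p$. They are therefore compact, and $\Lambda'(\psi)$ is Fredholm of index zero. It is injective: test the equation with $z$, use $\nabla\psi\in L^\infty$, and apply Gronwall's lemma.

Likewise, $L^*_\psi$ is Fredholm of index zero. It is injective by (4.1) and the surjectivity of $\Lambda'(\psi)$. ∎

Since $L^{-1}$ maps bounded sources to bounded functions, duality gives
$$
\|z\|_{L^1(\Omega_T)}+\|z\|_{L^1(\Gamma_T)}\le C\|L^*z\|_{L^1(\Omega_T)\times L^1(\Gamma_T)}\qquad(z\in X^T).\tag{4.2}
$$

We shall use three known facts.

**(K1)** The forward problem for $L$ and the backward problem for $L^*$ are well posed in $C(\overline I;\mathbb L^2)$ for data in $\mathbb L^2$ and sources in $L^2(I;\mathbb L^2)$. For data in $\mathbb H^1$, they are well posed in $\mathfrak E(I)$. See [17, Propositions 2.4 and 2.5] and [1].

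**(K2)** Let $\omega_*\Subset\Omega$ be a ball. There is $C$ such that every solution $K=(k,k_\Gamma)$ of $LK=0$ on $(t_1,t_2)\subset(0,T)$ satisfies
$$
\|K(t_2)\|_{\mathbb L^2}\le Ce^{C/(t_2-t_1)}\|k\|_{L^2(\omega_*\times(t_1,t_2))}.
$$
Equivalently, the equation $L^*w=(c,0)$ can be driven from any datum at $t_2$ to zero at $t_1$, with this cost, by a control $c\in L^2(\omega_*\times(t_1,t_2))$ that depends linearly on the datum. This is the usual consequence of the Carleman estimates of [17, Lemma 3.2] for $d\ge2$ and [1, Lemma 2] for $d=1$, whose large parameter has threshold $C(T+T^2)$. See also [11] and [4, Section 5].

**(K3)** Distributional solutions of a homogeneous heat equation with constant coefficients are smooth, and they are analytic in $x$. Their derivatives satisfy interior estimates in terms of the $L^1$ norm, with constants polynomial in the inverse distance to the parabolic boundary.

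### 4.2. Nonlinear system

**Proposition 4.2.** *Solutions of (1.1) in $X$ are unique on every interval $(0,t)$. There is $C_0$ such that, for $\|F\|_Y$ small, the uncontrolled problem has a solution $y\in X^0$ with*
$$
\|y\|_X\le C_0\|F\|_Y,\qquad|y(x,t)|\le C_0\|F\|_{Y(0,t)} .
$$

*Proof.* Elements of $X$ have bounded gradients. Uniqueness follows by testing the equation for the difference of two solutions with that difference, as in [4, Appendix A]. Existence and the first bound follow from Proposition 4.1 and the inverse function theorem. For the second bound, apply the first to $F\mathbf 1_{(0,t)}$ and use uniqueness on $(0,t)$. ∎

## 5. Controllability of the linear adjoint equation

In Sections 5 and 6 we assume (A3) and (A4). Fix balls
$$
\omega_*\Subset\omega_1\Subset\omega\cap\mathcal O,\qquad\omega_2\Subset\omega\cap(\Omega\setminus\overline{\mathcal O}).
$$
If $\omega\cap\Gamma\neq\varnothing$, fix also a relatively open set $\omega_3\subset\overline\Omega$ that meets $\Gamma$ and whose closure lies in $\omega\setminus(\overline{\omega_1}\cup\overline{\omega_2})$. If $\omega\cap\Gamma=\varnothing$, every object with index $3$ below is to be omitted. Put
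$$
I=(T/2,T),\qquad D_1=\omega_1\times I,\qquad D_2=\omega_2\times I,\qquad D_3=(\omega_3\cap\Gamma)\times I .
$$
Let $\chi_*\in C_c^\infty(\omega_1)$ equal $1$ near $\overline{\omega_*}$.

### 5.1. Null controllability with a source

**Lemma 5.1.** *There are $M>0$ and bounded linear maps*
$$
\mathcal H:Y_{3M}\to X_{2M}\cap X^0\cap X^T,\qquad\mathcal U:Y_{3M}\to X\cap\mathcal C_{2M},
$$
*such that $\mathcal UG$ vanishes outside $\omega_1\times(0,T/2)$ and $L^*\mathcal HG=G+B\,\mathcal UG$.*

*Proof.* Let $q=9/10$, $t_0=T$, and $t_j=q^{j-1}T/2$ for $j\ge1$. Put $G_j=G\mathbf 1_{(t_{j+1},t_j)}$, and let $(\alpha,\beta)$ be the middle third of $(t_{j+2},t_{j+1})$.

Let $w\in X^T$ solve $L^*w=G_j$. By (K2), a control in $\omega_*\times(\alpha,\beta)$ produces a solution $\tilde w\in\mathfrak E(0,T)$ that equals $w$ for $t\ge\beta$ and vanishes for $t\le\alpha$. Its norm is at most $Ce^{C/t_j}\|G_j\|_Y$.

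Let $\vartheta(t)$ be a rescaled smooth cut-off equal to $0$ for $t\le\alpha$ and to $1$ for $t\ge\beta$. Set
$$
k_j=\tilde w-\chi_*(\tilde w-\vartheta w),\qquad\theta u_j=-\chi_*\vartheta'w+\sigma(0)(2\nabla\chi_*\cdot\nabla+\Delta\chi_*)(\tilde w-\vartheta w).
$$
Then $L^*k_j=G_j+Bu_j$, and $k_j=0$ for $t\le t_{j+2}$.

For $t<t_{j+1}$, the function $w$ solves the homogeneous bulk equation, and so does $\tilde w$ outside $\overline{\omega_*}$. By (K3), $u_j\in C_c^\infty(\omega_1\times(t_{j+2},t_{j+1}))$. By (K3), (K1) and Proposition 4.1, we have $k_j\in X^T$ and
$$
\|u_j\|_X+\|k_j\|_X\le Ce^{C_1/t_j}\|G_j\|_Y\le Ce^{(C_1-3M)/t_j}[G]_{3M},
$$
where $C_1$ does not depend on $j$ or $M$.

Since $3q^2>2$, we can choose $M$ with $(3M-C_1-1)q^2\ge2M$. Only the indices with $t_{j+2}<t$ contribute on $(0,t)$. For such an index $j\ge1$ we have $1/t_j>q^2/t$, and hence
$$
e^{(C_1-3M)/t_j}\le e^{-1/t_j}e^{-2M/t}.
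$$
The term $j=0$ contributes only for $t>t_2$. Therefore $\mathcal HG=\sum_jk_j$ and $\mathcal UG=\sum_ju_j$ have the required properties. ∎

### 5.2. A reference adjoint state

For an open interval $I'\subset I$, let $\mathcal T(I')$ be the space of functions $h\in X$ that vanish for $t$ outside a compact subset of $I'$ and satisfy
$$
L^*h=B\psi\quad\text{for some }\psi\in C_c^\infty(\omega_1\times I').
$$
This space contains $C_c^\infty(\omega_1\times I')$. By Proposition 4.1 it is stable under $\partial_t$. Its elements are smooth in $\Omega_T$.

**Lemma 5.2.** *The traces on $\Gamma$ of the elements of $\mathcal T(I')$ are dense in $L^2(I';H^2(\Gamma))$.*

*Proof.* It suffices to approximate functions supported in an interval $I''=(t_1,t_2)\Subset I'$. For $u\in L^2(\omega_*\times I'')$, let $h_u\in\mathfrak E(I'')$ solve $L^*h_u=(u,0)$ with $h_u(t_2)=0$. Put $Ru=h_u(t_1)\in\mathbb L^2$.

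If $Ru=0$, extend $h_u$ by zero in time. By (K3) and Proposition 4.1, the function $(1-\chi_*)h_u$ belongs to $\mathcal T(I')$, and it has the same trace as $h_u$. It thus remains to show that a continuous functional $g$ on $L^2(I'';H^2(\Gamma))$ that annihilates these traces is zero.

By (K1), there is $K=(k,k_\Gamma)\in L^2(I'';\mathbb L^2)$ such that
$$
\langle K,L^*Z\rangle=g(Z|_\Gamma)\qquad\text{for all }Z\in\mathfrak E(I'')\text{ with }Z(t_2)=0 .
$$
The restriction of $k$ to $\omega_*\times I''$ lies in $(\ker R)^\perp=\overline{\operatorname{Ran}R^*}$. It is therefore a limit of restrictions of solutions of $LK_n=0$. By (K2), the $K_n$ converge locally uniformly on $(t_1,t_2]$, with values in $\mathbb L^2$, to some $\tilde K$. Hence
$$
\langle K-\tilde K,L^*Z\rangle=g(Z|_\Gamma)\tag{5.1}
$$
for all smooth $Z$ with compact time support in $I''$.

The bulk component of $K-\tilde K$ solves the homogeneous heat equation and vanishes on $\omega_*\times I''$. By analyticity it vanishes on $\Omega\times I''$. Next, take $Z$ in (5.1) with zero trace and arbitrary normal derivative. This shows that the surface component vanishes too. Then (5.1) gives $g=0$. ∎

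For $w\in L^1(D;\mathbb R^m)$, define
$$
\kappa(w,D)=\frac14\min_{\xi\in\mathbb S^{m-1}}\int_D(\xi\cdot w)^+ .
$$
This quantity is positively homogeneous and Lipschitz in $w\in L^1(D)$. It is positive if, on some subset of $D$, the components of $w$ are linearly independent and have zero integrals.

Let $E=(\Omega\setminus(\omega_1\cup\omega_2))_T$.

**Proposition 5.3.** *There is $h^0\in\mathcal T(I)$ such that*
$$
\kappa_1:=\kappa(Wh^0,D_1)>\|Wh^0\|_{L^1(E)}+\|\partial_\nu h^0\|_{L^1(\Gamma_T)},\tag{5.2}
$$
$$
\kappa_2:=\kappa(Wh^0,D_2)>0,\tag{5.3}
$$
$$
\kappa_3:=\kappa(W_\Gamma h^0,D_3)>\|W_\Gamma h^0\|_{L^1(\Gamma_T\setminus D_3)}.\tag{5.4}
$$

*Proof.* Let $I',I''$ be disjoint open subintervals of $I$.

*The surface condition.* Choose a nonzero function $\zeta_\Gamma=\alpha(t)\beta(x)\in C_c^\infty((\omega_3\cap\Gamma)\times I')$ with $\int\alpha=0$. If $d\ge2$, require that $\beta$ and $\Delta_\Gamma\beta$ be linearly independent. Then (5.4) holds for $\zeta_\Gamma$, with right-hand side zero. By Lemma 5.2, it holds for some $h'\in\mathcal T(I')$. If $\omega\cap\Gamma=\varnothing$, take $h'=0$.

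*The condition on $D_2$.* By Lemma 5.2, there is $h''\in\mathcal T(I'')$ whose trace is not identically zero on any component of $\Gamma$. The component of $\Omega\setminus\overline{\omega_1}$ containing $\omega_2$ is adjacent to a component of $\Gamma$. By analyticity, $h''\not\equiv0$ on $\omega_2\times I''$.

Put $w=\partial_th''$. Then $Ww$ has zero integral over $\omega_2\times I''$, and $\sigma(0)\Delta w=a'(0)w-w_t$ on this set. A linear relation between $w$ and $\Delta w$ would give one between $w$ and $w_t$. This is impossible, since $w$ is nonzero there and has compact time support. Hence $h'+\lambda w$ satisfies (5.3) for every $\lambda>0$. It still satisfies (5.4) if $\lambda$ is small.

*The condition on $D_1$.* Choose $\zeta\in C_c^\infty(D_1)$ with zero integral and with $\zeta,\Delta\zeta$ linearly independent. Set $h^0=h'+\lambda w+\Theta\zeta$, where $\Theta>0$. As $\Theta\to\infty$ we have $\kappa_1\to\infty$, while all other quantities in (5.2)–(5.4) stay fixed. ∎

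## 6. Insensitizing controls for the quasilinear system

### 6.1. Prescribing the distribution of the state

A *step function* on $D_i$ is a finite sum $S=\sum_jw_j\mathbf 1_{K_j}$ with $w_j\in\mathbb R^m$, where the sets $K_j=C_j\times[s_j,s_j']\subset D_i$ are pairwise disjoint compact cylinders of positive measure. On $D_3$ the measure is $dS\,dt$. Step functions are dense in $L^1(D_i;\mathbb R^m)$.

**Lemma 6.1.** *Let $w\in L^1(D_i;\mathbb R^m)$ with $\kappa=\kappa(w,D_i)>0$. Let $S$ be a step function with $\|w-S\|_{L^1(D_i)}\le\kappa$, and let $\ell>0$. Let $\mathcal D$ be the set of pairs $(\varphi,\mu)$, where $\varphi\in C(Q)$ and $\mu$ is an $\mathbb R^m$-valued Borel measure on $Q$, such that*
$$
|\mu|(Q)\le\kappa,\qquad|\varphi|\le\ell\quad|\mu|\text{-a.e.}
$$
*There are a compact set $P\subset\omega_i\times I$ and a map $\mathcal G:\mathcal D\to X$ with bounded range such that $g=\mathcal G(\varphi,\mu)$ vanishes outside $P$, satisfies $|g|\le\ell$, and*
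$$
\int_{D_i}\Phi(g)\,S+\int_Q\Phi(\varphi)\,d\mu=0\qquad\text{for all }\Phi\in C(\mathbb R)\text{ with }\Phi(0)=0 .\tag{6.1}
$$
*Moreover, $\mathcal G$ is continuous into $C(Q)$ when $\varphi$ carries the uniform norm and $\mu$ the total variation norm.*

*Proof.* The compact convex set $\{\sum_j\lambda_jw_j:0\le\lambda_j\le|K_j|\}$ has support function $\xi\mapsto\int(\xi\cdot S)^+$, which is at least $3\kappa$ on the unit sphere. So this set contains the Euclidean ball of radius $2\kappa$ centered at $0$.

For each $e\in\{\pm e_1,\dots,\pm e_m\}$, fix numbers $\lambda_j^e\in[0,|K_j|]$ with
$$
\sum_j\lambda_j^ew_j=-2\kappa e .
$$
For small $\epsilon\in(0,1)$, we can also write $-\epsilon\sum_j|K_j|w_j=\sum_j\lambda_j'w_j$ with $\lambda_j'\in[0,|K_j|]$. The numbers $\lambda_j^0=\epsilon|K_j|+\lambda_j'$ then satisfy
$$
0<\lambda_j^0\le2|K_j|,\qquad\sum_j\lambda_j^0w_j=0 .
$$
None of these choices depends on $(\varphi,\mu)$.

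Let $\mu_e$ be the image of $(e\cdot\mu)^+$ under $\varphi$. These are positive measures on $[-\ell,\ell]$ with total mass at most $\kappa$ altogether, and $\sum_ee\,\mu_e=\varphi_\#\mu$. On $[-\ell,\ell]$, define
$$
\varrho_j=\frac1{2\kappa}\sum_e\lambda_j^e\mu_e+\frac{\lambda_j^0}{8\ell}\,dr+c_j\,\mathrm{Dirac}_0,
$$
where $c_j$ is chosen to make the total mass equal to $|K_j|$. Each of the first two terms has mass at most $|K_j|/2$, so $c_j\ge0$. By construction,
$$
\sum_jw_j\varrho_j=-\varphi_\#\mu+\Big(\sum_jc_jw_j\Big)\mathrm{Dirac}_0 .\tag{6.2}
$$

Let $G_j:[0,1]\to[-\ell,\ell]$ be the quantile function of $\varrho_j/|K_j|$, extended by constants to $\mathbb R$. It carries Lebesgue measure on $[0,1]$ to $\varrho_j/|K_j|$. Since $\varrho_j\ge\lambda_j^0\,dr/(8\ell)$, the function $G_j$ is Lipschitz with constant $8\ell|K_j|/\lambda_j^0$. This holds however singular $\varphi_\#\mu$ may be.

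Fix smooth functions $\chi_j:Q\to[0,1]$, equal to $1$ on $K_j$, with pairwise disjoint compact supports in $\omega_i\times I$. Set
$$
g(x,t)=\sum_j\chi_j(x,t)\,G_j\Big(\frac{t-s_j}{s_j'-s_j}\Big).
$$
Then $|g|\le\ell$. The function $g$ is Lipschitz in $t$ and smooth in $x$, with uniform bounds, so it ranges in a bounded subset of $X$. Since $\int_{K_j}\Phi(g)=\int\Phi\,d\varrho_j$, identity (6.1) follows from (6.2).

Finally, convergence of $(\varphi,\mu)$ implies weak convergence of each $\varrho_j$, and hence almost everywhere convergence of the quantile functions. These functions are equi-Lipschitz, so they converge uniformly. ∎

### 6.2. Proof of Theorem 3.1

We construct the state first and obtain the control from the equation.

The bulk requires two uses of Lemma 6.1. On $D_1$ the adjoint state is large enough to cancel the contribution of the rest of the domain. However, $D_1$ is observed, so only small values of the state can be used there without disturbing the adjoint state. The large values that generate $h^0$ are therefore concentrated on a set of small measure, and their contribution is cancelled on $D_2$, which is not observed.

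Let $M$ be as in Lemma 5.1, and put $M_0=3M$. Let $h^0$ be as in Proposition 5.3, with $L^*h^0=B\psi^0$. We use a small parameter $\eta\in(0,1)$. Constants $C$ are independent of $\eta$ and $F$, while constants $C_\eta$ may depend on $\eta$.

**Step 1. Concentration in time.** Choose a smooth staircase function $s$ on $[0,T]$ such that $|s(t)-t|\le\eta$ and the set $N=\operatorname{supp}s'$ has measure at most $\eta$. Put
$$
\psi^\eta=s'\psi^0,\qquad h^\eta=h^0+\theta(t-s)\psi^0,\qquad R^\eta=\theta(t-s)L^*\psi^0 .
$$
A direct computation gives
$$
L^*h^\eta=B\psi^\eta+R^\eta,\qquad[R^\eta]_{3M}+\|W(h^\eta-h^0)\|_{L^1(\Omega_T)}\le C\eta .\tag{6.3}
$$
Moreover, $h^\eta=h^0$ near $\Gamma$.

Choose step functions $S_i$ on $D_i$, extended by zero, with
$$
\|Wh^0-S_1\|_{L^1(D_1)}+\|Wh^0-S_2\|_{L^1(D_2)}+\|W_\Gamma h^0-S_3\|_{L^1(D_3)}\le C\eta .\tag{6.4}
$$
Since $Wh^0$ is bounded on $D_1$, we can require that the cylinders of $S_1$ avoid $\omega_1\times N$.

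For small $\eta$, Lemma 6.1 applies to each $S_i$, with $\kappa=\kappa_i$ and with the levels
$$
\ell_1=\ell_3=\eta,\qquad\ell_2=2+\|\psi^\eta\|_\infty .
$$
Denote the resulting maps and compact sets by $\mathcal G_i$ and $P_i$.

**Step 2. The candidate states.** If $F=0$, take $V=0$. Otherwise, let $y$ be the uncontrolled solution from Proposition 4.2. Let $\chi:\overline\Omega\to[0,1]$ be smooth, supported in $\omega$, and equal to $1$ on $\omega_1\cup\omega_2\cup\omega_3$. Set
$$
\varepsilon=C_0[F]_{3M}/\eta,\qquad\tilde y=(1-\chi)y/\varepsilon .
$$
Then $|\tilde y|\le\eta e^{-3M/t}$ and $\|\tilde y\|_X\le C$. Since $[F]_{3M}\le\|e^{M_0/t}F\|_Y\le\varepsilon_0$, we can make $\varepsilon$ as small as we wish after $\eta$ has been fixed.

Let $\mathcal K$ be the nonempty closed convex set of all $(u,g_1,g_2,g_3)\in\mathcal C_M^4$ such that
$$
|u|_M\le1,\quad u=0\ \text{outside }\omega_1\times(0,T/2),\qquad|g_i|\le\ell_i,\quad g_i=0\ \text{outside }P_i .
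$$
To a point of $\mathcal K$ we associate
$$
\varphi=\tilde y+\psi^\eta+u+g_1+g_2+g_3 .
$$
Inspection of the supports shows that $|\varphi|_M\le C_\eta$ and
$$
|\varphi|\le\ell_2\ \text{ on }Q,\qquad|\varphi|\le\eta\ \text{ for }x\notin\omega_1\cup\omega_2,\qquad\varphi=g_i\ \text{ on the cylinders of }S_i .\tag{6.5}
$$

**Step 3. The adjoint state.** Put $\mathcal N_\varphi=L^*-L^*_{\varepsilon\varphi}$. The functions $\sigma,\delta,a',b'$ are locally Lipschitz. Hence, for $\varepsilon\le1$ and two candidates $\varphi,\varphi'$,
$$
[\mathcal N_\varphi k]_{3M}\le C_\eta\varepsilon[k]_{2M},\qquad[(\mathcal N_\varphi-\mathcal N_{\varphi'})k]_{3M}\le C_\eta\varepsilon|\varphi-\varphi'|_M[k]_{2M}.
$$
If $\varepsilon$ is small in terms of $\eta$, the linear equation
$$
G=B(\tilde y+g_1+g_3)-R^\eta+\mathcal N_\varphi(h^\eta+\mathcal HG)\tag{6.6}
$$
has a unique solution $G\in Y_{3M}$, given by a Neumann series. This solution depends continuously on the point of $\mathcal K$, and
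$$
[G]_{3M}\le C\eta+C_\eta\varepsilon\le C\eta .\tag{6.7}
$$

Set $h=h^\eta+\mathcal HG$ and $u^+=\mathcal UG$. Because $\omega_2$ is not observed, $Bg_2=0$. Thus (6.3), (6.6) and Lemma 5.1 give
$$
L^*_{\varepsilon\varphi}h=B(\varphi-u+u^+),\qquad h(0)=h(T)=0 .\tag{6.8}
$$

**Step 4. The fixed point.** Define three vector measures on $Q$:
$$
\begin{aligned}
\mu_1&=Wh\,\mathbf 1_E\,dx\,dt-(0,\partial_\nu h)\,dS\,dt,\\
\mu_2&=(Wh-S_1-S_2)\,\mathbf 1_{(\omega_1\cup\omega_2)_T}\,dx\,dt,\\
\mu_3&=(W_\Gamma h-S_3)\,dS\,dt .
\end{aligned}
$$
Recall that $h^0=0$ for $t\le T/2$. From (6.3), (6.4) and (6.7) we obtain
$$
\begin{aligned}
|\mu_1|(Q)&\le\|Wh^0\|_{L^1(E)}+\|\partial_\nu h^0\|_{L^1(\Gamma_T)}+C\eta,\\
|\mu_2|(Q)&\le C\eta,\\
|\mu_3|(Q)&\le\|W_\Gamma h^0\|_{L^1(\Gamma_T\setminus D_3)}+C\eta,
\end{aligned}
$$
as well as $|u^+|_{2M}\le C\eta$.

By the strict inequalities (5.2)–(5.4), we can now fix $\eta$ so that $|\mu_i|(Q)\le\kappa_i$ for each $i$ and $|u^+|_{2M}\le1$. We then fix $\varepsilon_0$ so that Proposition 4.2 and Step 3 apply.

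By (6.5), $|\varphi|\le\ell_i$ holds $|\mu_i|$-almost everywhere. Hence $g_i^+=\mathcal G_i(\varphi,\mu_i)$ is defined, and
$$
(u,g_1,g_2,g_3)\mapsto(u^+,g_1^+,g_2^+,g_3^+)
$$
maps $\mathcal K$ into itself. This map is continuous by Step 3 and Lemma 6.1. Its range is bounded in $(X\cap\mathcal C_{2M})^4$, so it is relatively compact in $\mathcal C_M^4$. Schauder's theorem gives a fixed point.

**Step 5. The control.** At the fixed point, $\varphi\in X^0$ and $\|\varphi\|_X\le C_\eta$. Define
$$
\psi=\varepsilon\varphi,\qquad V=\Lambda(\psi)-F .
$$
Outside $\operatorname{supp}\chi$ we have $\psi=y$, and hence $V=0$. So $V$ is an admissible control with state $\psi$, and assertion 3 holds.

By (6.8), the adjoint state of $\psi$ is $\varepsilon h$, and it vanishes at $t=0$. By (6.1) and the last part of (6.5),
$$
\int_{D_i}\Phi(\varphi)S_i+\int_Q\Phi(\varphi)\,d\mu_i=0
$$
for every continuous $\Phi$ with $\Phi(0)=0$. Apply this to $\Phi(\varepsilon\,\cdot)$. The sum of the identities for $i=1,2$ gives (3.2), and the identity for $i=3$ gives (3.3). Lemma 3.3 completes the proof. ∎

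## 7. Obstructions

### 7.1. Proof of Theorem 3.2(1)

Let $V$ be any control, with state $\psi$ and adjoint state $h$. If $h=0$, then $\psi=0$ in $\mathcal O_T$, which is impossible because $f\ne0$ on $(\Omega'\setminus\omega)_T$. Thus
$$
\mathcal E:=\|h(0)\|_{L^2(\Omega)}^2+\|h\|^2_{L^2(\Omega_T)}>0 .
$$
The energy identity gives
$$
\int_{\mathcal O_T}\psi h=\langle L^*h,h\rangle\ge\tfrac12\mathcal E .\tag{7.1}
$$

Let $U=\Omega\setminus\mathcal O$, and let $z\in X^T$ solve $L^*z=(h\mathbf 1_U,0)$. Choose a smooth function $\zeta$ equal to $0$ on $\Omega'$ and to $1$ near $\overline\Omega\setminus\Omega''$. Put $w=2\nabla\zeta\cdot\nabla z+z\Delta\zeta$.

Since $L\psi$ vanishes outside $\Omega'_T$, we have $0=\langle L\psi,\zeta z\rangle=\langle\psi,L^*(\zeta z)\rangle$. On the support of $w$ we have $\psi=-h_t-\Delta h+h$. Therefore
$$
\int_{U_T}\psi h=\int_{\Omega_T}\psi w=\int_\Omega h(0)w(0)+\int_{\Omega_T}h\,(w_t-\Delta w+w).
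$$
Extended by zero for $t>T$, the function $z$ solves the homogeneous backward equation in $\Omega''\times(0,\infty)$. By (K3) and (4.2),
$$
\|w\|_{C^2(Q)}\le C\|z\|_{L^1(\Omega_T)}\le C|U|^{1/2}\|h\|_{L^2(\Omega_T)},
$$
with $C$ independent of $\mathcal O$. Hence $|\int_{U_T}\psi h|\le C|U|^{1/2}\mathcal E$. If $|U|$ is small, this estimate and (7.1) give
$$
\mathcal J'(\pi)=-\int_{\Omega_T}\psi h<0 .\qquad∎
$$

### 7.2. Proof of Theorem 3.2(2)

An interior control changes the surface state only by a smooth function. We build a source whose small-scale features cannot be cancelled by such a change. By homogeneity, it suffices to treat $F$ itself.

**Step 1. The source.** Fix an integer $k\ge\max(n_0+2,d,2)$ and a dense sequence $(P_j)$ in $\mathcal W=\Gamma\times(T/3,2T/3)$. Let $\beta\ge0$ be smooth and compactly supported in the open unit ball of $\mathbb R^{d+1}$, with $\beta(0)>0$. Put
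$$
\ell_{j+1}=e^{-1/\ell_j},\qquad z_j=\ell_j^{k+1}\beta\big((\cdot-P_j)/\ell_j\big),\qquad z=\sum_jz_j\in C^k,\qquad F=Lz .
$$
Here $\ell_1$ is so small that $z$ vanishes near $t=0$, near $t=T$, and near $\overline\omega\cup\overline{\mathcal O}$. For every $N$,
$$
\ell_{j-1}^{-N}=o(\ell_j^{-1}),\qquad\sum_{i>j}\ell_i=o(\ell_j^N).\tag{7.2}
$$

The trace of $z$ is not smooth on any open subset of $\mathcal W$. To see this, take the forward difference in $t$ of order $k+2$ and step $\ell_j$ at $P_j$. By (7.2), it equals $(\pm\beta(0)+o(1))\ell_j^{k+1}$, whereas smoothness would give $O(\ell_j^{k+2})$.

**Step 2. Regularity of the controlled part.** Let $V=(v,0)$ be any control. The state is $\psi=z+w$, where $w\in X^0$ and $Lw=V$. For $\phi\in X$, let $A\phi\in X^T$ solve $L^*A\phi=B\phi$. Put
$$
h=A\psi,\qquad\psi_j=w+\sum_{i<j}z_i,\qquad h_j=A\psi_j .
$$

Let $\mathcal Z$ consist of $\partial_t$ and the rotation fields $x_i\partial_l-x_l\partial_i$. These fields commute with $L$ and $L^*$, are divergence free on $\Gamma_T$, and span its tangent spaces. Let $\rho$ be a radial cut-off equal to $1$ near $\Gamma$ and to $0$ near $\overline\omega\cup\overline{\mathcal O}$.

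By (K3), $L(\rho w)$ is smooth on $Q$ and flat at $t=0$. Difference quotients along $\mathcal Z$ and Proposition 4.1 show that $w$ is smooth on $\Gamma\times[0,T]$.

It follows in the same way that $L^*(\rho Aw)$ is smooth. So all rotational derivatives of $Aw$ are bounded on $\Gamma\times[0,T]$. Inserting time cut-offs that vanish near $T$ shows, by induction, that $Aw$ is smooth on $\Gamma\times[0,T)$.

Finally, $Az_i$ has source $(0,\theta_\Gamma z_i)$, which has compact time support, so its derivatives along $\mathcal Z$ are estimated directly by Proposition 4.1. Altogether, for every $n$ and every $Z\in\mathcal Z$,
$$
|Z^n\psi_j|+|Z^nh_j|\le C_n\ell_{j-1}^{-n}.\tag{7.3}
$$
This holds on $\Gamma\times[0,T]$ if $Z$ is a rotation, and on compact subsets of $\Gamma\times[0,T)$ if $Z=\partial_t$. Also, $\psi_j\to\psi$ in $C^k(\Gamma\times[0,T])$ and $h_j\to h$ uniformly.

**Step 3. Choice of a level.** The function $h$ does not vanish identically on $\mathcal W$. Otherwise, local regularity for the Dirichlet problem would make $h$ smooth up to $\mathcal W$. The surface equation would then show that $\theta_\Gamma\psi=\partial_\nu h$ is smooth on $\mathcal W$, contradicting Step 1.

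Choose a connected open subset of $\mathcal W$ on which $h\ne0$. By Step 1, $\psi$ is not constant there, so its values fill an interval. Since $k\ge d$, Sard's theorem gives a point $P_*$ in this subset such that $r_*=\psi(P_*)$ is nonzero and is a regular value of both $\psi|_{\Gamma_T}$ and $\psi(\cdot,T)|_\Gamma$. For $d=1$, the latter condition means that $r_*$ is not attained on $\Gamma$ at time $T$.

**Step 4. The perturbations.** From now on, $j$ runs through a subsequence along which $P_j\to P_*$. Put $r_j=\psi_j(P_j)$ and $n=k+d+2$. Choose $\Theta\in C_c^\infty(\mathbb R)$ such that $\Theta^{(n)}(r)=r$ for $|r|\le1+\sup_j\operatorname{Lip}(\psi_j|_{\Gamma_T})$. Set
$$
b_j(r)=\Theta^{(n)}\big((r-r_j)/\ell_j\big).
$$
For large $j$, $b_j\in C_c^\infty(\mathbb R\setminus\{0\})$. Write $\int_{\Gamma_T}b_j(\psi)h=T_1+T_2+T_3+T_4$, where
$$
\begin{aligned}
T_1&=\int_{\Gamma_T}b_j(\psi_j)h_j,&T_2&=\int_{\Gamma_T}\big(b_j(\psi_{j+1})-b_j(\psi_j)\big)h_j,\\
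T_3&=\int_{\Gamma_T}b_j(\psi_{j+1})Az_j,&T_4&=\int_{\Gamma_T}\big(b_j(\psi)h-b_j(\psi_{j+1})h_{j+1}\big).
\end{aligned}
$$

Cover the compact set $\{\psi=r_*\}\subset\Gamma\times(0,T]$ by finitely many patches, on each of which some $Z\in\mathcal Z$ satisfies $|Z\psi|\ge c>0$. By Step 3, we can use rotations on the patches that meet $t=T$. For large $j$, the patches cover the support of $b_j(\psi_j)$, and on each of them $|Z\psi_j|\ge c/2$ and
$$
b_j(\psi_j)=\ell_j^n\big((Z\psi_j)^{-1}Z\big)^n\,\Theta\big((\psi_j-r_j)/\ell_j\big).
$$
Use a partition of unity and integrate by parts $n$ times. By (7.2) and (7.3), $T_1=O(\ell_j^{n-1})=O(\ell_j^{k+d+1})$.

By (4.2), $|T_3|\le C\|z_j\|_{L^1(\Gamma_T)}=O(\ell_j^{k+d+1})$. By (7.2), $T_4=O(\ell_j^{k+d+1})$ as well.

The choice of $\Theta$ gives $b_j(\psi_{j+1})-b_j(\psi_j)=z_j/\ell_j$ on $\Gamma_T$ for large $j$. Let $\Pi$ be the $d$-dimensional tangent space of $\Gamma_T$ at $P_*$. Then
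$$
T_2=\ell_j^{k+d}\Big(h(P_*)\int_\Pi\beta+o(1)\Big).
$$
Since $h(P_*)\int_\Pi\beta\ne0$, we conclude that $\int_{\Gamma_T}b_j(\psi)h\ne0$ for large $j$. By (3.1), $V$ does not insensitize $\mathcal J$ against $\hat b=b_j$. ∎

## 8. Conclusion and final comments

For small sources that decay exponentially at $t=0$, a localized control can remove the first-order dependence of $\mathcal J$ on two unknown functions of the state. If it also acts on the boundary, it can do so for four. The geometry differs from that of the classical problem, because the construction needs a part of the control region that is *not* observed. Theorem 3.2(1) shows that this need is real. Theorem 3.2(2) shows that an interior control, which suffices for the initial state and the bulk laws, can fail for the surface reaction.

Three questions remain open here.

- Our states are only Lipschitz in time inside $\omega$. We do not know whether the controls can be given the Sobolev regularity obtained in [4].
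- When $\omega$ meets $\Gamma$, we use both $v$ and $v_\Gamma$. We have not determined whether a bulk control acting up to the boundary would suffice.
- The case $\omega\cap\mathcal O=\varnothing$ is not treated.

## Appendix A. Proof of Lemma 3.3

Given a perturbation $\pi$, put
$$
\hat\Lambda(\psi)=\big(-\nabla\cdot(\hat\sigma(\psi)\nabla\psi)+\hat a(\psi),\ \ -\nabla_\Gamma\cdot(\hat\delta(\psi)\nabla_\Gamma\psi)+\hat\sigma(\psi)\partial_\nu\psi+\hat b(\psi)\big).
$$
This is a $C^1$ map from $X$ to $Y$. Regard $\hat\psi_0$ as an element of $X$ that is constant in time. By Proposition 4.1, the implicit function theorem applies at $(0,\psi)$ to
$$
\mathbb R\times X^0\ni(\tau,\phi)\longmapsto(\Lambda+\tau\hat\Lambda)(\phi+\tau\hat\psi_0)-F-V .
$$
It gives a locally unique $C^1$ curve of perturbed solutions $\psi^\tau\in X$. The derivative $z$ of this curve at $\tau=0$ satisfies
$$
\Lambda'(\psi)z=-\hat\Lambda(\psi),\qquad z(0)=\hat\psi_0 .
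$$
By (4.1),
$$
\mathcal J'(\pi)=\langle B\psi,z\rangle=\langle L^*_\psi h,z\rangle=(h(0),\hat\psi_0)-\langle\hat\Lambda(\psi),h\rangle .
$$
Integrate the last term by parts. The two flux terms containing $\hat\sigma(\psi)\partial_\nu\psi$ cancel, and we obtain (3.1).

The choice $\Phi=\hat a$ in the first component of (3.2) removes the term in $\hat a$. For $\Phi(r)=\int_0^r\hat\sigma$, Green's formula gives
$$
\int_{\Omega_T}\hat\sigma(\psi)\nabla\psi\cdot\nabla h=-\int_{\Omega_T}\Phi(\psi)\Delta h+\int_{\Gamma_T}\Phi(\psi)\partial_\nu h,
$$
which vanishes by the second component of (3.2). The terms in $\hat b$ and $\hat\delta$ are removed in the same way by (3.3). ∎
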